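# MONTE CARLO VALUE FUNCTION ITERATION: CONSISTENCY BY ROUNDING THE SHOCK

Claude

*Autonomous unpublished manuscript*

Pál and Stachurski proved that Monte Carlo value function iteration is uniformly consistent with probability one, with or without a nonexpansive approximation step. We give a short, self-contained proof under the same hypotheses. The shock is rounded to countably many values, after which the only probabilistic fact needed is that relative frequencies converge. The same rounding shows that the sample fixed point is measurable, and that one null set serves for all rewards, discount factors and approximation operators.

KEYWORDS: Value iteration, Monte Carlo, discretization.

## 1. INTRODUCTION

Dynamic models of saving, investment and pricing seldom have closed-form solutions. They are commonly solved by value function iteration (VFI), each step of which calls for an expectation over next period's shock. One way to compute these expectations is to draw a sample of shocks at the outset and average over it at every step. The iterates then converge to the solution of a sampled Bellman equation, and one would like that solution to approach the true one as the sample grows.

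Pál and Stachurski (n.d., theorems 4.1 and 5.1) show that it does.¹ They bound the error by the supremum of an empirical process and then cite a uniform law of large numbers (van der Vaart, 1998, p. 272). The difficulty lies in that law. Its proof forms upper and lower envelopes of the integrand over small sets of state-action pairs, shrinks the gap between them by dominated convergence, extracts finitely many brackets, and applies the strong law to their endpoints. The conclusion is stated in outer probability, since measurability of the sample fixed point is left unsettled.

In this paper we work with the shock instead. Call two shocks close if they send every state-action pair to nearby states. Although the law of motion is only measurable in the shock, countably many shocks come arbitrarily close to all the others. Rounding to these changes all expectations by a uniformly small amount, *whatever the distribution of the shock*. What remains is the gap between the frequencies and the probabilities of the rounded values, and this gap involves neither states nor actions. No envelopes, brackets or outer expectations are needed.

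The ingredients are classical. Countably valued approximation is the idea behind Mourier's (1953) strong law in Banach spaces. The closest precedent for our estimate is Ranga Rao's (1962) treatment of equicontinuous families, which combines a countable partition with the lemma of Scheffé (1947). Our contribution is to notice that the law of motion itself supplies such a partition. The comparison of fixed points is standard (Rust, 1997) and is also Pál and Stachurski's first step. On nonexpansive approximation, see Gordon (1995) and Stachurski (2008).

Later studies work under different hypotheses. Kara and Yüksel (2020) obtain convergence of optimal costs from convergence of transition kernels. Keehan and Royset (2025) prove epi-convergence under equi-semicontinuity conditions, allowing unbounded costs. Chen, Isik and Milz (2026) derive functional central limit theorems for Lipschitz models. All three use Euclidean state spaces.

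Section 2 lists the facts we use, and section 3 describes the model. The theorem is proved in section 4. Section 5 treats measurability and the connection with uniform laws, and section 6 concludes. Two short proofs are deferred to section 7.

¹ Theorem numbers refer to the manuscript. A revised version appeared as Pál and Stachurski (2013).

## 2. PRELIMINARIES

Let $(\mathbb X,d)$ be a compact metric space. We write $\mathscr C(\mathbb X)$ for the continuous real functions on $\mathbb X$, and $\|\cdot\|$ for the supremum norm. Each $v\in\mathscr C(\mathbb X)$ is uniformly continuous, so

$$\epsilon_k(v):=\sup\{|v(x)-v(x')| : d(x,x')\le 1/k\}\to0\qquad(k\to\infty).$$

For maps $f,g$ from another compact metric space $\mathbb G$ into $\mathbb X$, put

$$D(f,g):=\sup_{y\in\mathbb G}d(f(y),g(y)).$$

The next lemma is a textbook fact (Kechris, 1995, theorem 4.19). A proof is included in section 7.

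LEMMA 2.1 *Every nonempty set of continuous maps from $\mathbb G$ to $\mathbb X$ contains a sequence that is $D$-dense in that set.*

Random variables are defined on $(\Omega,\mathscr F,\mathbf P)$. Nonnegative maps $Z_n$ on $\Omega$, measurable or not, converge to zero *$\mathbf P^*$-almost surely* if $Z_n\le\Delta_n$ for some random variables $\Delta_n$ with $\mathbf P\{\Delta_n\to0\}=1$.

Our one probabilistic tool is Borel's strong law for coin tossing: if $A_1,A_2,\dots$ are independent events of probability $p$, then $n^{-1}\sum_{i\le n}\mathbf 1_{A_i}\to p$ almost surely.

## 3. SET UP

### 3.1. *The Model*

The assumptions are those of Pál and Stachurski.

(i) The state space $\mathbb X$ and the action space $\mathbb A$ are compact metric spaces. The feasible correspondence $\Gamma$ from $\mathbb X$ to $\mathbb A$ is continuous, with nonempty compact values. Its graph $\mathbb G$ is therefore compact. Points of $\mathbb G$ are written $y=(x,a)$.

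(ii) The reward $r\colon\mathbb G\to\mathbb R$ is continuous, and the discount factor satisfies $0\le\rho<1$.

(iii) The draws $U_1,U_2,\dots$ are IID, with Borel distribution $\phi$ on a metric space $\mathbb U$.

(iv) The law of motion $F\colon\mathbb G\times\mathbb U\to\mathbb X$ is continuous in $y$ for each $u$, and Borel measurable in $u$ for each $y$.

(v) The approximation operator $L\colon\mathscr C(\mathbb X)\to\mathscr C(\mathbb X)$ satisfies $\|Lv-Lw\|\le\|v-w\|$. It need not be linear or monotone.

### 3.2. *Value Function Iteration*

It is convenient to treat exact and sampled expectations together. For a Borel probability $\mu$ on $\mathbb U$ and $v\in\mathscr C(\mathbb X)$, set

$$M_\mu v(y):=\int v[F(y,u)]\,\mu(du),\qquad T_\mu v(x):=\max_{a\in\Gamma(x)}\{r(x,a)+\rho M_\mu v(x,a)\}.$$

The first function is continuous by dominated convergence. So is the second, because maximizing a continuous function over a continuous correspondence with nonempty compact values preserves continuity (Berge's theorem; Aliprantis and Border, 2006, theorem 17.31).

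The maxima of two functions differ by at most their uniform distance, and $L$ does not increase distances. Hence, for any two probabilities $\mu$ and $\nu$,

$$\|LT_\mu v-LT_\nu w\|\le\rho\|M_\mu v-M_\nu w\|\le\rho\|v-w\|+\rho\|M_\mu w-M_\nu w\|.$$

Taking $\nu=\mu$ shows that $LT_\mu$ is a contraction. By Banach's theorem, its iterates converge to a unique fixed point $V_\mu\in\mathscr C(\mathbb X)$. Taking instead $v=V_\mu$ and $w=V_\nu$ gives

$$\|V_\mu-V_\nu\|\le\frac{\rho}{1-\rho}\,\|M_\mu V_\nu-M_\nu V_\nu\|. \tag{1}$$

## 4. RANDOM FITTED VFI

Let $\phi_n:=n^{-1}\sum_{i\le n}\delta_{U_i}$ be the empirical distribution of the draws. Random fitted VFI iterates with $LT_{\phi_n}$, and its limit is $\hat V_n:=V_{\phi_n}$. With exact integration the limit is $\hat V:=V_\phi$. When $L$ is the identity, $\hat V$ is the value function.² The following result therefore contains both theorem 4.1 and theorem 5.1 of Pál and Stachurski.

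THEOREM 4.1 *Under* (i)–(v), *$\|\hat V_n-\hat V\|\to0$ holds $\mathbf P^*$-almost surely. The exceptional null set can be chosen independently of $r$, $\rho$ and $L$.*

PROOF: Write $F_u:=F(\cdot,u)$. By lemma 2.1, there are shocks $u_1,u_2,\dots$ such that $(F_{u_j})$ is $D$-dense in $\{F_u:u\in\mathbb U\}$. For $k,j\in\mathbb N$, let

$$B_{kj}:=\{u\in\mathbb U : j\text{ is the first index with }D(F_u,F_{u_j})\le1/k\}.$$

For each $k$, these sets partition $\mathbb U$. They are Borel, since by continuity the supremum defining $D(F_u,F_{u_j})$ can be taken over a fixed countable dense subset of $\mathbb G$.

Rounding $u\in B_{kj}$ to $u_j$ changes $\hat V[F(y,u)]$ by at most $\epsilon_k(\hat V)$. Thus, for every probability $\mu$ and every $y\in\mathbb G$,

$$\Big|M_\mu\hat V(y)-\sum_j\mu(B_{kj})\,\hat V[F(y,u_j)]\Big|\le\epsilon_k(\hat V).$$

Applying this to $\phi_n$ and to $\phi$, and then using (1), we get

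$$\|\hat V_n-\hat V\|\le\Delta_n:=\frac{\rho}{1-\rho}\,\inf_{k\in\mathbb N}\Big\{2\epsilon_k(\hat V)+\|\hat V\|\sum_j|\phi(B_{kj})-\phi_n(B_{kj})|\Big\}. \tag{2}$$

Here $\Delta_n$ is a random variable, as the sum and the infimum are countable.

By Borel's law, with probability one we have

$$\phi_n(B_{kj})\to\phi(B_{kj})\quad\text{for all }k,j. \tag{3}$$

This event does not involve $r$, $\rho$ or $L$. On it, for each $k$,

$$\sum_j|\phi(B_{kj})-\phi_n(B_{kj})|=2\sum_j\big(\phi(B_{kj})-\phi_n(B_{kj})\big)^+\to0\qquad(n\to\infty).$$

This is Scheffé's argument: the equality holds because the differences sum to zero, and the limit holds because the $j$-th positive part tends to zero and is bounded by the summable quantity $\phi(B_{kj})$. Since $\epsilon_k(\hat V)\to0$, it follows that $\Delta_n\to0$ on the event (3). *Q.E.D.*

Independence was used only to obtain (3). The conclusion thus holds for any method of generating the draws under which (3) holds almost surely, such as a stationary ergodic sequence with marginal $\phi$.

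² This is the usual verification argument. Iterating the Bellman equation shows that its solution dominates the value of every feasible policy, with equality for a measurable policy that attains the maximum at each state. Such a policy exists under (i)–(iv) by the measurable maximum theorem (Aliprantis and Border, 2006, theorem 18.19).

## 5. FURTHER CONSEQUENCES

### 5.1. *Measurability*

Because the rounding depends only on $F$, it applies to the random function $\hat V_n$ as well as to $\hat V$. This yields the next result, which is not needed for theorem 4.1.

PROPOSITION 5.1 *Each $\hat V_n$ is a Borel measurable map from $\Omega$ to $\mathscr C(\mathbb X)$. Hence $\|\hat V_n-\hat V\|$ is a random variable, and it converges to zero almost surely in the ordinary sense.*

See section 7 for the proof.

### 5.2. *The Uniform Law*

One might hope for a proof that bypasses uniform laws of large numbers altogether. The following example shows that the theorem contains one.

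EXAMPLE 5.1 Let $\Theta$ be a compact metric space, and let $h\colon\Theta\times\mathbb U\to[0,1]$ be continuous in $\theta$ and measurable in $u$. Take $\mathbb X=\Theta\times[0,1]$, a single action, $\rho=1/2$, and $L$ the identity. In state $(\theta,s)$, let the reward be $s$ and the next state be $(\theta,h(\theta,u))$. Substitution into the Bellman equation shows that $V_\mu(\theta,s)=s+\int h(\theta,u)\,\mu(du)$. Therefore

$$\|\hat V_n-\hat V\|=\max_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^nh(\theta,U_i)-\int h(\theta,u)\,\phi(du)\Big|.$$

Up to rescaling, convergence of this quantity is the bounded case of the uniform law that Pál and Stachurski cite. Proofs of their theorem should therefore be compared with the proof of that law included. A tightly written covering proof of the law, in the manner of Wald (1949) or Jennrich (1969), is not long either, and our gain over it lies in the tools rather than the line count. There the approximation error is itself a sample mean, which must be controlled by integrating envelopes and applying the strong law to them. In (2) it is the constant $2\epsilon_k(\hat V)$, and the sample enters only through counts.

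## 6. CONCLUSION

We proved the consistency theorem of Pál and Stachurski under its original hypotheses by rounding the shock and comparing frequencies with probabilities. The argument also gives a common null set for all rewards, discount factors and approximation operators, and it removes the need for outer probability.

We did not revisit their $n^{-1/2}$ rates of convergence, which are separate results requiring further assumptions.

## 7. REMAINING PROOFS

PROOF OF LEMMA 2.1: Fix a countable dense set $Q\subset\mathbb X$ and, for each $m$, a finite partition of $\mathbb G$ into sets of diameter at most $1/m$. Only countably many maps from $\mathbb G$ to $Q$ are constant on the cells of one of these partitions. By uniform continuity, their $D$-closure contains every continuous map. The given set is thus a subset of a separable metric space, and so is separable. *Q.E.D.*

PROOF OF PROPOSITION 5.1: Fix $n$. Let $\psi_k$ be the empirical distribution of $U_1,\dots,U_n$ after each draw in $B_{kj}$ has been rounded to $u_j$. The map $\omega\mapsto V_{\psi_k}$ is constant on each of the countably many events $\{U_1\in B_{kj_1},\dots,U_n\in B_{kj_n}\}$, and so is measurable. At every $\omega$, inequality (1) with $\mu=\psi_k$ and $\nu=\phi_n$ gives

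$$\|V_{\psi_k}-\hat V_n\|\le\frac{\rho}{1-\rho}\,\epsilon_k(\hat V_n)\to0\qquad(k\to\infty).$$

A pointwise limit of measurable maps into a metric space is measurable, which proves the first claim. The second now follows from theorem 4.1. *Q.E.D.*
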